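\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newenvironment{proof-of-claim}{\begin{trivlist}\item\noindent{\em Proof of Claim.}}{\hfill{\tiny$\boxtimes$}\end{trivlist}}

\renewcommand{\phi}{\varphi}
\newcommand{\Ag}{\mathcal{A}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\WA}{\mathsf{WA}}
\newcommand{\WE}{\mathsf{WE}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\LU}{\mathbf{L}_{\mathrm U}}
\newcommand{\LG}{\mathbf{L}_{\mathrm G}}
\newcommand{\LT}{\mathbf{L}_{\mathrm T}}
\newcommand{\al}{\mathrm{alibi}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eb}{{\bar e}}

\title{Coalitional Permissions in Multiagent Systems:\\ Completeness and Finite Axiomatisability}
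\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi (2024) axiomatised the weak and strong permissions of individual agents to ensure and to admit an outcome. This paper extends that strong completeness theorem to all finite coalitions. The status of a joint action may be any function of which members comply, provided that unanimous cases are respected. Our general system has one rule with a fresh variable. For finitely many agents and anonymous status functions, we show that finitely many ordinary axioms and rules suffice in exactly three cases: permission means that all members comply, permission means that some member complies, or there are at most three agents.
\end{abstract}

\section{Introduction}

Picture two farms that grow a crop together. Each has a pump that can deliver $70$ units of water and a licence to pump $40$. The crop needs $60$ units in a wet summer and $100$ in a dry one. If both farms pump $40$ units, they comply with their licences and the crop may survive. This joint action {\bf\em admits} survival. To {\bf\em ensure} survival they need $100$ units, which neither can supply alone and which they cannot supply together without a breach. Yet neither farm in particular has to be in breach: they can pump $70$ and $30$, or $30$ and $70$.

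Shi~\cite{shi} introduced four modalities for the permissions of an individual. The weak permissions $\WA$ and $\WE$ say that some permitted action admits, or ensures, a condition. The strong permissions $\SA$ and $\SE$ say that all actions that admit it, or ensure it, are permitted. The main theorem of~\cite{shi} is a sound and strongly complete system for them. Our story needs the same modalities for a {\em coalition}. With respect to the survival of the crop, the pair of farms has permission $\WA$ and none of the other three.

To speak in this way, we need a {\bf\em standard} that passes from the compliance of the members to the status of their joint action. We have just used the {\em strict} standard, under which everybody must comply. Under the {\em lenient} standard, a group is at fault only if all its members are. In between lie majority and quota standards. Whichever is chosen, a difficulty appears that is absent for individuals. A formula reports the status of a joint action without naming the violators, whereas a model has to name them, consistently across all coalitions.

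We obtain three groups of results. First, we prove strong completeness for any nonempty set of agents, all finite coalitions, and any standard that respects unanimous cases (Theorem~\ref{th:complete}). For the strict and the lenient standards, the only inference rules are Modus Ponens and monotonicity. The general system has one more rule, which introduces a fresh variable.

Second, we determine when finitely many axioms and rules without such a side condition are enough (Theorem~\ref{th:classification}). Suppose that there are finitely many agents and that the standard depends only on the size of the coalition and the number of violators. Then a finite system exists if and only if the standard is strict, the standard is lenient, or there are at most three agents. In particular, none exists for majority with four agents.

Third, we extend completeness to deterministic systems (Theorem~\ref{th:det}) and prove the finite model property. If the standard is computable in polynomial space, satisfiability is PSPACE-complete (Theorem~\ref{th:sat}).

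\section{Literature Review and Discussion}

The closest work is~\cite{shi}. We use its transition systems unchanged, and its language is the part of ours in which all coalitions are singletons. It treats neither coalition modalities nor the complexity of satisfiability. We know of no later axiomatisation that extends it to coalitions.

Coalitional ability without norms was axiomatised by Pauly~\cite{pauly}. Goranko and van Drimmelen~\cite{gvd} treated its temporal extension, and Li and Ju~\cite{liju} the variants that drop seriality, independence or determinism. In the models built in~\cite{gvd,liju}, a coalition enforces a formula when all its members vote for it. Our games in Subsection~\ref{sec:games} use this idea, with votes that also say who violates.

Wooldridge and van der Hoek~\cite{wvdh} studied what coalitions can achieve while conforming to a normative system, a notion close to $\WE$ under the strict standard. Tamminga, Duijf and Van De Putte~\cite{tdv} compared the expressive power of individual and collective deontic notions in STIT logic. In their setting, collective admissibility need not be a function of individual admissibility. In ours it is, by definition.

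General coalgebraic results apply to logics of our kind. In particular, the set of all sound one-step rules is always weakly complete~\cite{schroeder}. This does not identify the rules, give strong completeness, or tell whether finitely many rules suffice. Our decision procedure follows the shallow-model method of Ladner~\cite{ladner} and of Schr\"oder and Pattinson~\cite{sp}.

Three further ideas are borrowed. Our fresh-variable rule has the form of Gabbay's irreflexivity rule~\cite{gabbay}, and its variable acts as Anderson's violation constant~\cite{anderson}; Shi uses such constants to translate permissions into other logics. Letting agents simulate nondeterminism by a sum of choices is a known device, see~\cite{pauly,nature}. Finally, our lower bound uses locally realisable but globally impossible structures, in the tradition of Monk~\cite{monk}, with a parity twist as in Cai, F\"urer and Immerman~\cite{cfi}.

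\section{Syntax and Semantics}

Fix a nonempty, possibly infinite, set $\Ag$ of agents and a countably infinite set of propositional variables. A {\em coalition} is a nonempty finite subset of $\Ag$. We write $2^C$ for the set of functions from $C$ to $\{0,1\}$.

\begin{definition}[\cite{shi}]
A {\bf transition system} $(S,\Delta,D,M,\pi)$ consists of
\begin{enumerate}[nosep]
\item a set $S$ of states, with a subset $\pi(p)$ for each variable $p$;
\item sets $\varnothing\neq D_a^s\subseteq\Delta_a^s$ of the permitted and the available actions of agent $a$ in state $s$;
\item relations $M_s\subseteq(\prod_{a\in\Ag}\Delta_a^s)\times S$ in which every action profile is related to some state.
\end{enumerate}
It is {\bf deterministic} if every profile is related to exactly one state.
\end{definition}

A {\em joint action} of $C\subseteq\Ag$ in state $s$ is a tuple $\gamma\in\prod_{a\in C}\Delta_a^s$. Its {\em outcomes} are the states $t$ such that $(\delta,t)\in M_s$ for some profile $\delta$ extending $\gamma$. There is always at least one. Its {\em type} $\tau_\gamma\in2^C$ has value $0$ at $a$ if $\gamma_a\in D_a^s$ and value $1$ otherwise. Elements of $2^\Ag$ are called {\em patterns}. A pair $(\delta,t)\in M_s$ is a {\em transition} with pattern $\tau_\delta$.

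\begin{definition}
A {\bf standard} $f$ assigns a {\bf status} $f(\tau)\in\{0,1\}$ to each $\tau\in2^C$, for each coalition $C$, so that $f(\tau)=i$ whenever $\tau$ is constantly $i$. It is {\bf anonymous} if $f(\tau)$ depends only on $|C|$ and $\sum_a\tau(a)$. The {\bf strict} standard is $\max_a\tau(a)$ and the {\bf lenient} standard is $\min_a\tau(a)$.
\end{definition}

From now on a standard $f$ is fixed. The status of $\gamma$ is $f(\tau_\gamma)$, where $0$ means permitted and $1$ means forbidden. The language $\Phi$ is given by
\[
\phi::=p\mid\neg\phi\mid\phi\vee\phi\mid\A_C^i\phi\mid\E_C^i\phi,
\]
where $C$ is a coalition and $i\in\{0,1\}$. In subscripts we write $a$ for $\{a\}$. A {\em modal formula} is one that begins with a modality. A {\em modal literal} is a modal formula or the negation of one.

\begin{definition}
The relation $s\Vdash\phi$ has the usual clauses for variables and Boolean connectives, and
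\begin{enumerate}[nosep]
\item $s\Vdash\A_C^i\phi$ if $C$ has a joint action of status $i$ in $s$ that {\bf admits} $\phi$, that is, some outcome of it satisfies $\phi$;
\item $s\Vdash\E_C^i\phi$ if $C$ has a joint action of status $i$ in $s$ that {\bf ensures} $\phi$, that is, all its outcomes satisfy $\phi$.
\end{enumerate}
A formula is {\bf valid} if it holds in all states of all transition systems.
\end{definition}

Up to negation, these are the four permissions:
\[
\WA_C\phi=\A_C^0\phi,\qquad\WE_C\phi=\E_C^0\phi,\qquad\SA_C\phi=\neg\A_C^1\phi,\qquad\SE_C\phi=\neg\E_C^1\phi.
\]
For singletons they have the meaning given in~\cite{shi}, whatever the standard. We fix an agent $o$ and put $\Diamond\phi=\A_o^0\phi\vee\A_o^1\phi$ and $\Box\phi=\neg\Diamond\neg\phi$. Thus $\Diamond\phi$ says that some transition leads to $\phi$.

\subsection{Undefinability}

Coalitions add expressive power.

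\begin{theorem}[undefinability]
If $|C|\ge2$, then $\WE_Cp$ is not equivalent to any formula whose coalitions are all singletons.
\end{theorem}
\begin{proof}
Take states $s,t_0,t_1$, with all actions permitted and $p$ true only at $t_1$. Each $t_i$ leads only to itself. In $s$, the members of $C$ have actions $0$ and $1$, and the other agents have one action. In the first system, every profile in $s$ has outcomes $t_0$ and $t_1$. In the second, its only outcome is $t_i$, where $i$ is the sum modulo $2$ of the actions of $C$. Each individual action has the same outcomes in both systems, so they agree on formulae with singleton coalitions. But $s\Vdash\WE_Cp$ only in the second.
\end{proof}

\subsection{Satisfiability}

Call a transition system {\em finite} if it has finitely many states and transitions. In the next theorem, coalitions are written as lists of agents, and the number of agents in the input need not be bounded. The proof is in Appendix~\ref{app:sat}.

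\begin{theorem}[satisfiability]\label{th:sat}
Every satisfiable formula is satisfiable in a finite transition system. If $f$ is computable in polynomial space, then satisfiability is PSPACE-complete.
\end{theorem}

\section{Axioms}

We present three systems with a common base. The base contains the propositional tautologies, the following schemes for all coalitions $B,C$, agents $a$ and $i\in\{0,1\}$,
\begin{enumerate}[label=A\arabic*.,itemsep=0pt]
\item $\neg\A_C^i\bot$;
\item $\neg\E_C^i\bot$;
\item $\A_C^i(\phi\vee\psi)\to\A_C^i\phi\vee\A_C^i\psi$;
\item $\A_C^i\phi\to\A_B^0\phi\vee\A_B^1\phi$;
\item $\E_C^i\phi\wedge\neg\E_C^i\psi\to\A_C^i(\phi\wedge\neg\psi)$;
\item $\E_a^0\top\wedge(\A_a^1\top\to\E_a^1\top)$;
\end{enumerate}
and the inference rules
\[
\text{IR1.}\ \ \frac{\phi,\quad\phi\to\psi}{\psi}\qquad\qquad
\text{IR2.}\ \ \frac{\phi\to\psi}{\A_C^i\phi\to\A_C^i\psi}.
\]
Most of these are coalition versions of principles in~\cite{shi}. A2 holds because joint actions have outcomes, and A4 because the part of a profile played by $B$ has some status. For A5, an action that witnesses $\E_C^i\phi$ must have an outcome falsifying $\psi$. The rest are immediate from the definitions.

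By A5, IR2 and A1, the modalities $\E_C^i$ are monotone too: if $\phi\to\psi$ is a theorem, then so is $\E_C^i\phi\to\E_C^i\psi$. We use monotonicity without comment. By A5 and A2, the formula $\E_C^i\phi\to\A_C^i\phi$ is a theorem.

\subsection{The Strict and the Lenient Standards}

Put $e=1$ for the strict standard and $e=0$ for the lenient one, and let $\eb=1-e$. In both cases, a type has status $e$ exactly when it takes the value $e$ somewhere. For $a\in C$, define
\[
\al_a(C,\phi,\beta)=\neg\A_a^e\beta\wedge\neg\E_C^e(\phi\wedge\neg\beta).
\]
Where this formula holds, {\em every joint action $\gamma$ of $C$ that ensures $\phi$ has $\tau_\gamma(a)=\eb$}. Otherwise $\gamma$ would have status $e$ and would also ensure $\neg\beta$. Under the strict standard the formula reads $\SA_a\beta\wedge\SE_C(\phi\wedge\neg\beta)$, and it clears agent $a$ of any violation committed in ensuring $\phi$.

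The system $\LU$ adds five schemes to the base. We read $\A_\varnothing^\eb$ as $\Diamond$.
\begin{enumerate}[label=U\arabic*.,itemsep=0pt]
\item $\A_C^e\phi\leftrightarrow\bigvee_{a\in C}\A_a^e\phi$;
\item $\A_C^\eb\phi\to\A_B^\eb\phi$, where $B\subseteq C$;
\item $\A_C^\eb\phi\to\A_{C\cup\{a\}}^\eb\phi\vee\A_a^e\phi$;
\item $\E_C^e\phi\to\neg\bigwedge_{a\in C}\al_a(C,\phi,\beta_a)$;
\item $\displaystyle\bigwedge_{k\le m}\E_{C_k}^{i_k}\phi_k\;\wedge\bigwedge_{k:\,i_k=e}\ \bigwedge_{a\in B\cap C_k}\al_a(C_k,\phi_k,\beta_a)\;\wedge\;\neg\E_C^i\chi\;\to\;\A_B^\eb\Big(\neg\chi\wedge\bigwedge_{k\le m}\phi_k\Big)$,

where the coalitions $C_1,\dots,C_m$ partition $C$, the set $B\subseteq C$ may be empty, and $i=e$ if and only if some $i_k=e$.
\end{enumerate}

To verify U1--U3, inspect the pattern of a transition that leads to $\phi$. U4 holds because an action of status $e$ has a member with value $e$, who cannot have an alibi. For U5, join the actions that witness the formulae $\E_{C_k}^{i_k}\phi_k$. The result has status $i$, so it has an outcome that falsifies $\chi$, and this outcome satisfies every $\phi_k$. Each $a\in B\cap C_k$ has value $\eb$, either because $i_k=\eb$ or because of the alibi. Hence the part played by $B$ witnesses the conclusion.

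\subsection{Arbitrary Standards}

Let $\mu_a(\psi)=\neg\A_a^0\psi\wedge\neg\A_a^1\neg\psi$. This says that $\psi$ will hold in the next state exactly if $a$ takes a forbidden action. The system $\LG$ adds to the base
\begin{enumerate}[label=G\arabic*.,itemsep=0pt]
\item $\A_C^i\phi\to\bigvee_{\tau\in2^C,\,f(\tau)=i}\ \bigwedge_{a\in C}\A_a^{\tau(a)}\phi$;
\item $\E_B^i\phi\wedge\E_C^j\psi\to\E_{B\cup C}^0(\phi\wedge\psi)\vee\E_{B\cup C}^1(\phi\wedge\psi)$, where $B\cap C=\varnothing$;
\item $\E_C^i\phi\wedge\mu_a(\psi)\to\E_C^i(\phi\wedge\psi)\vee\E_C^i(\phi\wedge\neg\psi)$, where $a\in C$;
\end{enumerate}
and the rule
\[
\text{IR3.}\ \ \frac{\mu_a(p)\to\phi}{\phi},\quad\text{where the variable $p$ does not occur in $\phi$.}
\]

For G1, take the type of a witnessing action. For G2, join two actions. G3 holds because the action of $a$ settles $\psi$. To see that IR3 preserves validity, suppose that $\phi$ fails in some system. Replace each state $s$ by two copies $(s,0)$ and $(s,1)$, each with the available and permitted actions of $s$. Replace each transition $(\delta,t)$ by $(\delta,(t,\tau_\delta(a)))$. Make $p$ true exactly in the states $(s,1)$, and keep the other variables. Formulae without $p$ retain their truth values and $\mu_a(p)$ holds everywhere, so the premise fails. This construction preserves determinism.

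\subsection{At Most Three Agents}

Let $|\Ag|\le3$ and let $f$ be arbitrary. For a pattern $v$, a {\em $v$-denial} of $\theta$ is any formula
\[
\bigwedge_B\neg\A_B^{f(v|_B)}\alpha_B\;\wedge\;\neg\Diamond\Big(\theta\wedge\bigwedge_B\neg\alpha_B\Big),
\]
where $B$ ranges over all coalitions. It implies that no transition with pattern $v$ leads to $\theta$.

An {\em objection} to $(C,\tau,\phi)$, where $\tau\in2^C$, is formed as follows. Choose a coalition $G\supseteq C$, a type $\tau'\in2^G$ extending $\tau$, a formula $\chi$, and formulae $\psi_a$ for $a\in G\setminus C$. The objection is the conjunction of $\neg\E_G^{f(\tau')}\chi$, of all $\E_a^{\tau'(a)}\psi_a$, and of one $v$-denial of $\phi\wedge\bigwedge_a\psi_a\wedge\neg\chi$ for each pattern $v$ extending $\tau'$. It implies that no joint action of type $\tau$ ensures $\phi$. Indeed, such an action, joined with the witnesses for the $\psi_a$, would have type $\tau'$ and would ensure $\chi$.

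The system $\LT$ adds two schemes to the base:
\begin{enumerate}[label=T\arabic*.,itemsep=0pt]
\item $\A_C^i\phi\to\bigvee_{v\in2^\Ag,\,f(v|_C)=i}\ \bigwedge_B\A_B^{f(v|_B)}\phi$;
\item $\E_C^i\phi\to\neg\bigwedge_{\tau\in2^C,\,f(\tau)=i}\omega_\tau$, where each $\omega_\tau$ is an objection to $(C,\tau,\phi)$.
\end{enumerate}
T1 is verified by the pattern of a witnessing transition, and T2 by the type of a witnessing action.

\medskip
We say that $\LG$ {\em applies} always, that $\LU$ applies if $f$ is strict or lenient, and that $\LT$ applies if $|\Ag|\le3$. In each system, $X\vdash\phi$ means that $\phi$ follows from $X$ and the theorems by IR1 alone. The arguments above prove the following.

\begin{theorem}[soundness]
All theorems of a system that applies are valid.
\end{theorem}

\section{Completeness}

We first show how to build the transitions of one state from a list of intended abilities. The three completeness proofs then differ only in how they find this list.

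\subsection{Games from Contracts}\label{sec:games}

Let $U$ be a set. A {\em contract} over $U$ is a triple $(C,\tau,X)$ of a coalition, a type $\tau\in2^C$ and a {\em target} $X\subseteq U$. The {\em idle} contract $\iota_a^i$ is $(\{a\},a\mapsto i,U)$. A pair $(v,t)\in2^\Ag\times U$ {\em fulfils} $(C,\tau,X)$ if $v|_C=\tau$ and $t\in X$. It fulfils a set of contracts if it fulfils each of them. A set of contracts is {\em disjoint} if distinct members have disjoint coalitions.

Given $R\subseteq2^\Ag\times U$ and a set $K$ of contracts, a {\em plan} for $C\subseteq\Ag$ is a disjoint set $\Pi\subseteq K$ whose coalitions have union $C$. Its type $\tau_\Pi\in2^C$ is the union of the types in $\Pi$, and
\[
\out(\Pi)=\{t\mid\text{some }(v,t)\in R\text{ fulfils }\Pi\}.
\]

\begin{definition}
The pair $(R,K)$ is an {\bf outline} if
\begin{enumerate}[label=\upshape(O\arabic*),nosep,leftmargin=*]
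\item $\iota_a^0\in K$, and $\iota_a^{v(a)}\in K$ whenever $(v,t)\in R$, for every agent $a$;
\item every disjoint subset of $K$ is fulfilled by some pair in $R$.
\end{enumerate}
\end{definition}

In the {\em game} of an outline, the actions of $a$ are the contracts $(C,\tau,X)\in K$ with $a\in C$. Such an action is permitted if $\tau(a)=0$. A contract is {\em signed} in a joint action $\gamma$ if all members of its coalition take part in $\gamma$ and choose it. Let $\Pi(\gamma)$ consist of the signed contracts and of $\iota_a^{\tau_\gamma(a)}$ for each participant $a$ not covered by them. This idle contract is in $K$: apply (O2) to the contract chosen by $a$, and then (O1). Thus $\Pi(\gamma)$ is a plan of type $\tau_\gamma$. The outcomes of a profile $\delta$ are defined to be the elements of $\out(\Pi(\delta))$. Every agent has a permitted action by (O1), and every profile has an outcome by (O2).

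\begin{lemma}\label{lm:game}
In the game of an outline $(R,K)$:
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item the pairs $(\tau_\delta,t)$, where $t$ is an outcome of a profile $\delta$, are exactly the elements of $R$;
\item the pairs (type, set of outcomes) of the joint actions of a coalition $C$ are exactly the pairs $(\tau_\Pi,\out(\Pi))$, where $\Pi$ is a plan for $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A pair that fulfils $\Pi(\delta)$ has pattern $\tau_\delta$. Conversely, if $(v,t)\in R$, then $t$ is an outcome of the profile $(\iota_a^{v(a)})_{a\in\Ag}$.

(b) Every plan for $C$ equals $\Pi(\gamma)$ for the joint action $\gamma$ in which the members choose their contracts in the plan. It remains to show that every $\gamma$ has the outcome set $\out(\Pi(\gamma))$. If $\delta$ extends $\gamma$, then contracts signed in $\gamma$ are signed in $\delta$, so a pair that fulfils $\Pi(\delta)$ fulfils $\Pi(\gamma)$. Conversely, let $(v,t)\in R$ fulfil $\Pi(\gamma)$. Extend $\gamma$ to $\delta$ by $\iota_a^{v(a)}$ for $a\notin C$. Then $\Pi(\delta)$ consists of $\Pi(\gamma)$ and these idle contracts, so $(v,t)$ fulfils it.
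\end{proof}

\subsection{Canonical Transition System}

Fix a system that contains the base, and let $S$ be the set of its maximal consistent sets. Write $|\Gamma|=\{t\in S\mid\Gamma\subseteq t\}$ and $|\phi|=|\{\phi\}|$. For an operator $\nabla$ on formulae, call $t$ a {\em $\nabla$-successor} of $s$ if $\nabla\chi\in s$ for all $\chi\in t$.

\begin{lemma}\label{lm:succ}
Let $s\in S$, and let $\nabla$ be $\Diamond$ or some $\A_C^i$.
\begin{enumerate}[label=\upshape(\alph*),nosep]
\item If $\nabla\bigwedge\Gamma_0\in s$ for all finite $\Gamma_0\subseteq\Gamma$, then some $\nabla$-successor of $s$ includes $\Gamma$.
\item Let $\nabla_1,\dots,\nabla_m$ be monotone operators with $\vdash\nabla\phi\to\bigvee_k\nabla_k\phi$ for all $\phi$. Then each $\nabla$-successor $t$ of $s$ is a $\nabla_k$-successor of $s$ for some $k$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The set $\Gamma\cup\{\neg\alpha\mid\nabla\alpha\notin s\}$ is consistent. Otherwise $\vdash\bigwedge\Gamma_0\to\bigvee_k\alpha_k$ for a finite $\Gamma_0\subseteq\Gamma$ and finitely many $\alpha_k$ with $\nabla\alpha_k\notin s$, contrary to IR2, A3 and A1. Take a maximal consistent extension.

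(b) Otherwise choose $\chi_k\in t$ with $\nabla_k\chi_k\notin s$ for each $k$. The formula $\phi=\bigwedge_k\chi_k$ gives a contradiction.
\end{proof}

Let $R_s$ be the set of pairs $(v,t)\in2^\Ag\times S$ such that $t$ is an $\A_C^{f(v|_C)}$-successor of $s$ for every coalition $C$.

\begin{definition}
A set $s\in S$ is {\bf realisable} if there is a set $K_s$ of contracts over $S$, all with targets of the form $|\Gamma|$, such that the following hold for $(R_s,K_s)$:
\begin{enumerate}[label=\upshape(C\arabic*),nosep,leftmargin=*]
\item if $\A_C^i\phi\in s$, then some $(v,t)\in R_s$ has $f(v|_C)=i$ and $\phi\in t$;
\item if $\E_C^i\phi\in s$, then $(C,\tau,|\phi|)\in K_s$ for some $\tau$ with $f(\tau)=i$;
\item if $\Pi$ is a plan for a coalition $C$ and $\E_C^{f(\tau_\Pi)}\chi\notin s$, then $\out(\Pi)\nsubseteq|\chi|$.
\end{enumerate}
\end{definition}

\begin{lemma}[truth]\label{lm:truth}
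If all $s\in S$ are realisable, then there is a transition system on $S$ in which $s\Vdash\phi$ if and only if $\phi\in s$.
\end{lemma}
\begin{proof}
We first check that $(R_s,K_s)$ is an outline. If $(v,t)\in R_s$ and $v(a)=1$, then $\A_a^1\top\in s$. So (O1) follows from A6 and (C2).

A finite nonempty disjoint subset of $K_s$ is a plan for a coalition. It is fulfilled by a pair in $R_s$, by A2 and (C3) with $\chi=\bot$. In particular, $R_s\neq\varnothing$. For infinite subsets, give $S$ the compact Stone topology generated by the sets $|\phi|$, and give $2^\Ag\times S$ the product topology. The set $R_s$ is closed, being the intersection of the clopen sets $\{(v,t)\mid f(v|_C)\neq i\text{ or }\chi\notin t\}$ over all formulae $\A_C^i\chi\notin s$. The pairs that fulfil a contract in $K_s$ also form a closed set. Compactness gives (O2).

In each state $s$, play the game of $(R_s,K_s)$, and put $\pi(p)=|p|$. We argue by induction on $\phi$; only the modal cases need attention. The case of $\A_C^i\psi$ follows from Lemma~\ref{lm:game}(a), using (C1) in one direction and the definition of $R_s$ in the other. By Lemma~\ref{lm:game}(b) and the induction hypothesis, $s\Vdash\E_C^i\psi$ if and only if some plan $\Pi$ for $C$ has $f(\tau_\Pi)=i$ and $\out(\Pi)\subseteq|\psi|$. If $\E_C^i\psi\in s$, then (C2) gives such a plan. If not, then (C3) excludes one.
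\end{proof}

\subsection{Strong Completeness Theorem}

We must now name the violators. Under the strict standard, we describe each joint action as fully as possible and blame every member who still has no alibi. This works for all coalitions at once, because blaming more agents never makes a forbidden action permitted.

\begin{lemma}\label{lm:LU}
For the strict and the lenient standards, every maximal consistent set $s$ of $\LU$ is realisable.
\end{lemma}
\begin{proof}
All successors below are successors of $s$.

\begin{claim}\label{cl:pattern}
Let $B$ and $Z$ be disjoint finite sets of agents, possibly empty. Let $t$ be an $\A_B^\eb$-successor, and an $\A_a^e$-successor for each $a\in Z$. Then $(v,t)\in R_s$ for some $v$ that equals $\eb$ on $B$ and $e$ on $Z$.
\end{claim}
\begin{proof-of-claim}
Call a set of agents {\em good} if $t$ is an $\A_C^\eb$-successor for every coalition $C$ included in it. The set $B$ is good by U2. By Zorn's lemma it extends to a maximal good set $B'$.

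Let $a\notin B'$. Then $t$ is not an $\A_{C\cup\{a\}}^\eb$-successor for some finite $C\subseteq B'$. By Lemma~\ref{lm:succ}(b), $t$ is an $\A_a^e$-successor: use U3 if $C\neq\varnothing$, and A4 if $C=\varnothing$.

Let $v$ equal $\eb$ on $B'\setminus Z$ and $e$ elsewhere. If a coalition $C$ lies in $B'\setminus Z$, then $f(v|_C)=\eb$, and $t$ is an $\A_C^\eb$-successor. Otherwise $f(v|_C)=e$, and $t$ is an $\A_a^e$-successor for some $a\in C$. Then it is an $\A_C^e$-successor by U1.
\end{proof-of-claim}

We prove (C1). If $\A_C^\eb\phi\in s$, apply Lemma~\ref{lm:succ}(a) and then the claim with $B=C$ and $Z=\varnothing$. If $\A_C^e\phi\in s$, then $\A_a^e\phi\in s$ for some $a\in C$ by U1. Do the same with $B=\varnothing$ and $Z=\{a\}$.

Call $\Gamma\subseteq\Phi$ {\em $(C,i)$-enforced} if $\E_C^i\bigwedge\Gamma_0\in s$ for all finite $\Gamma_0\subseteq\Gamma$. To each triple $(C,i,\Gamma)$ with $\Gamma$ a maximal $(C,i)$-enforced set, attach the type $\tau\in2^C$ given by
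\begin{equation}\label{eq:blame}
\tau(a)=e\quad\text{if and only if}\quad i=e\text{ and }\{\neg\beta\mid\A_a^e\beta\notin s\}\subseteq\Gamma.
\end{equation}
Suppose that $i=e$ and $\tau(a)=\eb$. Then there is $\beta_a$ with $\A_a^e\beta_a\notin s$ and $\neg\beta_a\notin\Gamma$. By maximality, $\E_C^e(\bigwedge\Gamma_0\wedge\neg\beta_a)\notin s$ for some finite $\Gamma_0\subseteq\Gamma$, and hence for all larger ones. Therefore
\begin{equation}\label{eq:alibi}
\al_a\big(C,\textstyle\bigwedge\Gamma_0,\beta_a\big)\in s\quad\text{for all sufficiently large finite }\Gamma_0\subseteq\Gamma.
\end{equation}
By U4, this cannot happen for every $a\in C$. So $f(\tau)=i$ when $i=e$. The same is clear when $i=\eb$.

Let $K_s$ consist of the contracts $(C,\tau,|\Gamma'|)$, where $\tau$ is attached to some $(C,i,\Gamma)$ and $\Gamma'\subseteq\Gamma$. If $\E_C^i\phi\in s$, then $\{\phi\}$ extends to a maximal $(C,i)$-enforced set by Zorn's lemma. This gives (C2).

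For (C3), let the contracts of a plan $\Pi$ for $C$ come from triples $(C_k,i_k,\Gamma_k)$, $k\le m$. Put $i=f(\tau_\Pi)$, and suppose that $\E_C^i\chi\notin s$. Note that $i=e$ exactly when some $i_k=e$. Let $B=\{a\in C\mid\tau_\Pi(a)=\eb\}$. By~\eqref{eq:alibi} and U5,
\[
\A_B^\eb\Big(\neg\chi\wedge\bigwedge_{k\le m}\bigwedge\Gamma_{k,0}\Big)\in s
\]
for all sufficiently large finite sets $\Gamma_{k,0}\subseteq\Gamma_k$. Lemma~\ref{lm:succ}(a) gives an $\A_B^\eb$-successor $t$ that contains $\neg\chi$ and includes every $\Gamma_k$. By~\eqref{eq:blame}, $t$ is an $\A_a^e$-successor for each $a\in C\setminus B$. Claim~\ref{cl:pattern}, with $Z=C\setminus B$, gives $(v,t)\in R_s$ with $v|_C=\tau_\Pi$. Thus $t\in\out(\Pi)\setminus|\chi|$.
\end{proof}

\begin{lemma}\label{lm:LG}
For every standard, every maximal consistent set $s$ of $\LG$ is realisable.
\end{lemma}
\begin{proof}
Extend $\Phi$ to $\Phi^*$ by a new variable $z_a$ for each agent $a$. The set $s\cup\{\mu_a(z_a)\mid a\in\Ag\}$ is consistent in $\LG$ over $\Phi^*$. Otherwise, for some $\phi\in s$ and distinct agents $a_1,\dots,a_m$, we could derive
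\[
\mu_{a_1}(z_{a_1})\to(\cdots\to(\mu_{a_m}(z_{a_m})\to\neg\phi)\cdots).
\]
Then $m$ applications of IR3 would give $\neg\phi$. Renaming the new variables in this derivation to distinct unused old ones would show that $s$ is inconsistent. Let $s^*$ be a maximal consistent extension of the set in $\Phi^*$.

For $\tau\in2^C$, put $z_\tau=\bigwedge_{\tau(a)=1}z_a\wedge\bigwedge_{\tau(a)=0}\neg z_a$. Then
\begin{equation}\label{eq:mark}
\A_C^iz_\tau\in s^*\quad\text{implies}\quad i=f(\tau).
\end{equation}
Indeed, G1 gives a type $\tau'$ of status $i$ with $\A_a^{\tau'(a)}z_\tau\in s^*$ for all $a\in C$, and $\mu_a(z_a)$ forces $\tau'(a)=\tau(a)$.

Let $u$ be any $\A_C^i$-successor of $s^*$ in the extended language. Put $v_u(a)=1$ if $z_a\in u$, and $v_u(a)=0$ otherwise. For each coalition $B$, by A4 and Lemma~\ref{lm:succ}(b), $u$ is an $\A_B^j$-successor of $s^*$ for some $j$. Since $z_{v_u|_B}\in u$, statement~\eqref{eq:mark} gives $j=f(v_u|_B)$. The same reasoning applies to $C$ and $i$. Hence
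\begin{equation}\label{eq:project}
(v_u,u\cap\Phi)\in R_s\quad\text{and}\quad f(v_u|_C)=i.
\end{equation}
Together with Lemma~\ref{lm:succ}(a), this proves (C1).

Let $K_s$ consist of the contracts $(C,\tau,|\phi|)$ with $\phi\in\Phi$ and $\E_C^{f(\tau)}(\phi\wedge z_\tau)\in s^*$. If $\E_C^i\phi\in s$, apply G3 once for each $a\in C$ to obtain $\E_C^i(\phi\wedge z_\tau)\in s^*$ for some $\tau$. Then $\A_C^iz_\tau\in s^*$, so $i=f(\tau)$ by~\eqref{eq:mark}. This proves (C2).

For (C3), let $\Pi$ be a plan for $C$ with type $\tau$, whose contracts arise from formulae $\phi_1,\dots,\phi_m$. Repeated use of G2 gives $\E_C^i(\bigwedge_k\phi_k\wedge z_\tau)\in s^*$ for some $i$, and again $i=f(\tau)$. If $\E_C^i\chi\notin s$, then $\A_C^i(\bigwedge_k\phi_k\wedge z_\tau\wedge\neg\chi)\in s^*$ by A5. Take an $\A_C^i$-successor $u$ of $s^*$ that contains this conjunction. By~\eqref{eq:project}, $u\cap\Phi\in\out(\Pi)\setminus|\chi|$.
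\end{proof}

\begin{lemma}\label{lm:LT}
If $|\Ag|\le3$, then every maximal consistent set of $\LT$ is realisable.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:three}.

\begin{theorem}[strong completeness]\label{th:complete}
Consider $\LG$ for any standard, $\LU$ for the strict or the lenient standard, or $\LT$ for any standard and $|\Ag|\le3$. If $X\nvdash\phi$, then some state of some transition system satisfies all formulae in $X$ and falsifies $\phi$.
\end{theorem}
\begin{proof}
Extend $X\cup\{\neg\phi\}$ to a maximal consistent set and use Lemma~\ref{lm:truth}. Its hypothesis holds by Lemma~\ref{lm:LU}, \ref{lm:LG} or~\ref{lm:LT}.
\end{proof}

\begin{theorem}[determinism]\label{th:det}
Take any of the three systems that applies. If $\Ag$ is finite, add the scheme $\A_\Ag^i\phi\to\E_\Ag^i\phi$; otherwise add nothing. The result is sound and strongly complete for deterministic transition systems.
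\end{theorem}
\noindent The proof is in Appendix~\ref{app:det}.

\section{Finite Axiomatisability}

An {\em ordinary rule} consists of finitely many premises and a conclusion in $\Phi$. It may be applied under every substitution of formulae for variables. An axiom is a rule without premises, and an {\em ordinary system} is a set of ordinary rules. Rule IR3 is not ordinary, because of its side condition.

\begin{theorem}[classification]\label{th:classification}
Let $\Ag$ be finite and let $f$ be anonymous. The valid formulae are exactly the theorems of some finite ordinary system if and only if $f$ is strict, $f$ is lenient, or $|\Ag|\le3$.
\end{theorem}

For finite $\Ag$, the systems $\LU$ and $\LT$ become finite ordinary systems once the tautologies are replaced by a finite propositional basis. So the ``if'' part follows from soundness and Theorem~\ref{th:complete}.

For the converse, we must exclude all rules that preserve validity, even those that do not preserve truth in a model. The next lemma does this. A {\em truth assignment} gives arbitrary truth values to variables and modal formulae, and is extended to $\Phi$ by the truth tables. It is {\em $k$-satisfiable} if, for every set of at most $k$ modal formulae, some state of some transition system agrees with it on that set.

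\begin{lemma}[locality]\label{lm:local}
Suppose that the theorems of an ordinary system are exactly the valid formulae, and that each of its rules has at most $k$ modal subformulae in total. Then every $k$-satisfiable truth assignment makes all valid formulae true.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:local}. A finite system meets the bound for some $k$, so the following lemma completes the proof of Theorem~\ref{th:classification}.

\begin{lemma}
Let $4\le|\Ag|<\infty$, and let $f$ be anonymous and neither strict nor lenient. For every $k$, some $k$-satisfiable truth assignment makes an unsatisfiable formula true.
\end{lemma}
\begin{proof}
Choose disjoint pairs of agents $P=\{a,b\}$ and $Q=\{c,d\}$. A type is {\em split} on a pair if it gives the two agents different values.

\begin{claim}\label{cl:detect}
Let $Z\in\{P,Q\}$ and $i\in\{0,1\}$. There are $h\in2^{\Ag\setminus Z}$ and a coalition $G$ such that $f(v|_G)\neq f(v'|_G)$ whenever the patterns $v$ and $v'$ extend $h$, $v$ is constantly $i$ on $Z$, and $v'$ is split on $Z$.
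\end{claim}
\begin{proof-of-claim}
Let $g_m(j)$ be the status of a type with $j$ violators among $m$ agents, so $g_m(0)=0$ and $g_m(m)=1$. As $f$ is not strict, $g_m(j+1)\neq g_m(j+2)$ for some $m\le|\Ag|$ and $0\le j\le m-2$. Use these numbers if $i=1$. As $f$ is not lenient, $g_m(j)\neq g_m(j+1)$ for some $m\le|\Ag|$ and $0\le j\le m-2$. Use these if $i=0$. Take $G\supseteq Z$ of size $m$, and take $h$ with exactly $j$ violators in $G\setminus Z$.
\end{proof-of-claim}

{\em The outlines.} Fix $n>\max(k,2)$. A {\em cell} is a pair $(r,l)\in\mathbb Z_n^2$, with row $r$ and column $l$. It is {\em linked} if $l\in\{r,r+1\}$. Every row and every column contains an unlinked cell. Consider the following conditions on bits $x_r$ and $y_l$:
\begin{equation}\label{eq:cycle}
x_0\neq y_0,\qquad x_r=y_l\ \text{ for each linked cell }(r,l)\neq(0,0).
\end{equation}
They form a single cycle with one inequality, so they have no solution. If any one unknown $x_j$ is deleted, together with its two conditions, the rest form a path and have a solution.

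Let $U$ consist of the cells and of the {\em probes} $(Z,h)$, where $Z\in\{P,Q\}$ and $h\in2^{\Ag\setminus Z}$. Put $(v,t)\in R$ in exactly these cases:
\begin{itemize}[nosep]
\item $t$ is an unlinked cell;
\item $t$ is a linked cell, $v$ is split on $P$ and on $Q$, and $v(a)=v(c)$ if and only if $t\neq(0,0)$;
\item $t=(Z,h)$, and $v$ extends $h$ and is split on $Z$.
\end{itemize}
Let $X_r$ consist of the cells in row $r$ and all probes $(P,h)$. Let $Y_l$ consist of the cells in column $l$ and all probes $(Q,h)$. Call a coalition {\em large} if it contains at least three of $a,b,c,d$. A large coalition meets $P$, $Q$ and every other large coalition.

For each $j\in\mathbb Z_n$, fix a solution of~\eqref{eq:cycle} with $x_j$ deleted. Let $K_j$ consist of
\begin{itemize}[nosep]
\item all idle contracts;
\item the {\em row contracts} $(P,\tau,X_r)$ for $r\neq j$, where $\tau$ is split and $\tau(a)=x_r$;
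\item the {\em column contracts} $(Q,\tau,Y_l)$, where $\tau$ is split and $\tau(c)=y_l$;
\item the {\em large contracts}: all $(G,\tau,X)$ such that $G$ is large and, for each pattern $v$ extending $\tau$, some $t\in X$ has $(v,t)\in R$.
\end{itemize}
Then $(R,K_j)$ is an outline. Condition (O1) is clear. For (O2), take a disjoint set of contracts and a pattern $v$ that extends their types. If one contract is large, the others are idle, and a suitable $t$ exists by definition. If the set has contracts for both row $r$ and column $l$, take $t=(r,l)$. In the remaining cases, take an unlinked cell in the required row or column, if there is such a requirement, and any unlinked cell otherwise.

Form a transition system whose states are the elements of $U$ and new states $s_j$, for $j\in\mathbb Z_n$. In $s_j$, play the game of $(R,K_j)$. In $t\in U$, every agent has one action and the only outcome is $t$. Choose the valuation and pairwise contradictory Boolean formulae $p_t$, for $t\in U$, so that $t\Vdash p_t$. Write $p_X=\bigvee_{t\in X}p_t$. Let $w$ be a truth assignment that makes a modal formula true exactly when it holds at some $s_j$.

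\begin{claim}
A modal formula that holds at some $s_j$ fails at no more than one of the states $s_0,\dots,s_{n-1}$.
\end{claim}
\begin{proof-of-claim}
By Lemma~\ref{lm:game}(a), the truth of $\A_G^i\phi$ at $s_j$ does not depend on $j$.

Consider $\E_G^i\phi$, and let $X=\{t\in U\mid t\Vdash\phi\}$. First let $G$ be large. Then the formula holds at $s_j$ if and only if $(G,\tau,X)$ is a large contract for some $\tau$ of status $i$. Such a contract is a witness. Conversely, a witness of type $\tau$ can be extended by idle contracts to a profile with any pattern $v$ extending $\tau$, and an outcome $t$ of this profile has $t\in X$ and $(v,t)\in R$. So the truth value again does not depend on $j$.

If $G$ is not large, then a plan for $G$ has at most one contract that is not idle, and this is a row or column contract. Plans of idle contracts are the same for all $j$. Suppose that the plan contains the contract for row $r$. Then $G\cap Q=\varnothing$. The outcome set consists of all cells in row $r$ and of the probes $(P,h)$ in which $h$ agrees with the idle contracts of the plan. It does not depend on $x_r$. Neither does the status, by anonymity. Hence a plan with the same status and outcome set exists for every $j\neq r$. For a column contract, the same argument works for every $j$. Now apply Lemma~\ref{lm:game}(b).
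\end{proof-of-claim}

Each modal formula thus disagrees with $w$ at no more than one $s_j$. Since $n>k$, the assignment $w$ is $k$-satisfiable.

{\em The unsatisfiable formula.} Let $\Theta$ be the conjunction of those literals $\nabla p_X$ and $\neg\nabla p_X$ that are true under $w$, where $\nabla$ is a modality and $X\subseteq U$. Then $w$ makes $\Theta$ true. Suppose that $s\Vdash\Theta$ in some transition system. Thus $\nabla p_X$ holds at $s$ exactly when it holds at some $s_j$.

Let a transition from $s$ have pattern $v$ and lead to $p_t$. For every coalition $G$, the formula $\A_G^{f(v|_G)}p_t$ holds at $s$, and so at some $s_j$. Therefore
\begin{equation}\label{eq:match}
\text{for each coalition $G$ there is $v'$ with }(v',t)\in R\text{ and }f(v|_G)=f(v'|_G).
\end{equation}

Let $i$ be the status of a split type on two agents. For each $r$ we have $s\Vdash\E_P^ip_{X_r}$; fix a witness $\gamma_r$. We show that its type is split. For a probe $t=(P,h)$, the formula $\E_P^ip_{X_r\setminus\{t\}}$ fails at every $s_j$. Indeed, the outcome set of a row contract contains $t$, and that of two idle contracts contains unlinked cells outside row $r$. Hence $\gamma_r$ admits $p_t$. Let $v$ be the pattern of a transition that shows this. By~\eqref{eq:match} for singletons, $v$ extends $h$. If the type of $\gamma_r$ were constant, we could choose $h$ and $G$ by Claim~\ref{cl:detect} and contradict~\eqref{eq:match}. In the same way, for each $l$, coalition $Q$ has a joint action $\gamma'_l$ of split type that ensures $p_{Y_l}$.

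Put $x_r=\tau_{\gamma_r}(a)$ and $y_l=\tau_{\gamma'_l}(c)$. These bits violate the condition in~\eqref{eq:cycle} for some linked cell $t=(r,l)$. Extend $\gamma_r$ and $\gamma'_l$ to a transition with pattern $v$. It leads to $p_t$, because $X_r\cap Y_l=\{t\}$. Consider the pairs $\{a,d\}$ and $\{b,c\}$ if $t\neq(0,0)$, and the pairs $\{a,c\}$ and $\{b,d\}$ if $t=(0,0)$. Every $v'$ with $(v',t)\in R$ is split on both pairs. By~\eqref{eq:match}, $v$ has status $i$ on both. But $v$ is split on $P$ and $Q$ and violates the condition for $t$. So it is constantly $0$ on one of the two pairs and constantly $1$ on the other. These have different statuses, a contradiction.
\end{proof}

\section{Conclusion and Future Research}

The logic of agentive permissions has a strongly complete extension to finite coalitions under every standard. For anonymous standards and a finite set of at least four agents, only the strict and the lenient standards have finite ordinary systems.

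The finiteness of coalitions cannot be dropped. Under the strict standard, for an infinite set $C$, the set $\{\SA_a\top\mid a\in C\}\cup\{\neg\SA_C\top\}$ would be unsatisfiable although its finite subsets are satisfiable. No sound finitary system would then be strongly complete.

We leave two questions open. One is to extend Theorem~\ref{th:classification} to standards that are not anonymous, such as weighted voting. The other is to axiomatise the multi-step permissions proposed in~\cite{shi}.

\appendix
\begin{center}\bf\Large Technical Appendix\end{center}

\section{Proof of Theorem~\ref{th:sat}}\label{app:sat}

A formula is satisfiable if and only if some assignment to its variables and its outermost modal subformulae makes it true and determines a satisfiable set $\Lambda$ of modal literals. The variables cause no difficulty, as they can be set freely at a new copy of a state.

Let $\Ag_0$ be the set of agents in $\Lambda$, and let $\phi_1,\dots,\phi_m$ be the distinct arguments of its outermost modalities. Let $U$ be the set of satisfiable conjunctions $\pm\phi_1\wedge\dots\wedge\pm\phi_m$. Let $X_\phi$ be the set of those in which the argument $\phi$ is taken positively. A {\em choice} consists of a set $F\subseteq\Ag_0$ and, for each $\E_C^i\phi\in\Lambda$, a type $\tau\in2^C$ of status $i$. Given a choice, let $K$ consist of the resulting contracts $(C,\tau,X_\phi)$, all $\iota_a^0$, and all $\iota_a^1$ with $a\in F$. Let $R$ consist of the pairs $(v,\theta)\in2^\Ag\times U$ such that $v$ is $0$ outside $F$, and $\theta\notin X_\phi$ whenever $\neg\A_C^{f(v|_C)}\phi\in\Lambda$. We claim that $\Lambda$ is satisfiable if and only if some choice has these properties:
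\begin{enumerate}[label=(\roman*),nosep]
\item (O2) holds;
\item for each $\A_C^i\phi\in\Lambda$, some $(v,\theta)\in R$ has $f(v|_C)=i$ and $\theta\in X_\phi$;
\item for each $\neg\E_C^i\phi\in\Lambda$, no plan $\Pi$ for $C$ has $f(\tau_\Pi)=i$ and $\out(\Pi)\subseteq X_\phi$.
\end{enumerate}
Agents outside $\Ag_0$ can be ignored in these conditions, since every pair in $R$ fulfils their only contract.

Suppose that $s$ satisfies $\Lambda$. Let $F$ be the set of agents in $\Ag_0$ that have a forbidden action in $s$, and choose the types of witnessing actions. Each transition from $s$ yields a pair in $R$: take its pattern, reset to $0$ outside $\Ag_0$, and the conjunction true in its outcome. Each contract on $\Ag_0$ is witnessed by a joint action in $s$, and the witnesses of disjoint contracts can be joined. Every transition that extends the joined action yields a pair that fulfils these contracts. Properties (i)--(iii) follow.

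Conversely, given such a choice, $(R,K)$ is an outline. Take the disjoint union of one model for each $\theta\in U$, and identify $\theta$ with a state of its model that satisfies it. Add a root that plays the game of $(R,K)$. By Lemma~\ref{lm:game}, the root satisfies $\Lambda$. It has finitely many transitions, so induction on modal depth gives the finite model property.

The claim also gives a recursive algorithm. Assignments, choices, disjoint sets of contracts on $\Ag_0$, and pairs $(v,\theta)$ have descriptions of polynomial size, and can be enumerated one at a time. Whether $\theta\in U$ is decided by a recursive call. Every call concerns a conjunction of distinct, possibly negated, subformulae of the input, and the modal depth decreases with each call. So the algorithm runs in polynomial space if $f$ is computable in polynomial space.

For hardness, $\WA_o$ is the diamond of the relation ``is an outcome of a permitted action of $o$''. This relation is serial, and every serial relation arises in this way. Hence the fragment with this one modality is the logic KD. Ladner~\cite{ladner} proved that every normal modal logic between K and S4 is PSPACE-hard. \qed

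\section{Proof of Lemma~\ref{lm:LT}}\label{app:three}

Let $s$ be maximal consistent in $\LT$. For a pattern $v$, put $\nabla_v\phi=\bigwedge_B\A_B^{f(v|_B)}\phi$. This operator is monotone, and $(v,t)\in R_s$ exactly when $t$ is a $\nabla_v$-successor of $s$. So (C1) follows from T1 and the two parts of Lemma~\ref{lm:succ}.

\begin{claim}\label{cl:denial}
If no $t\in|\theta|$ has $(v,t)\in R_s$, then $s$ contains a $v$-denial of $\theta$.
\end{claim}
\begin{proof-of-claim}
By the assumption, the set $\{\theta\}\cup\{\neg\alpha\mid\A_B^{f(v|_B)}\alpha\notin s\text{ for some }B\}$ is inconsistent. Take a finite inconsistent subset. For each $B$, let $\alpha_B$ be the disjunction of the formulae $\alpha$ that $B$ contributes to it. By A1 and A3, $\A_B^{f(v|_B)}\alpha_B\notin s$. The formula $\theta\wedge\bigwedge_B\neg\alpha_B$ is refutable, so $\neg\Diamond(\theta\wedge\bigwedge_B\neg\alpha_B)\in s$ by IR2 and A1.
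\end{proof-of-claim}

Let $K_s$ consist of the contracts $(C,\tau,|\phi|)$ such that $\E_C^{f(\tau)}\phi\in s$ and $s$ contains no objection to $(C,\tau,\phi)$. Then (C2) follows from T2.

Let $\Pi$ be a plan for a coalition $G$. Since $|\Ag|\le3$, at most one of its coalitions is not a singleton. So $\Pi$ consists of a contract arising from some triple $(C,\tau,\phi)$ and, for each $a\in G\setminus C$, a singleton contract with target $|\psi_a|$, where $\E_a^{\tau_\Pi(a)}\psi_a\in s$. Suppose that $\E_G^{f(\tau_\Pi)}\chi\notin s$ and $\out(\Pi)\subseteq|\chi|$. By Claim~\ref{cl:denial}, $s$ contains a $v$-denial of $\phi\wedge\bigwedge_a\psi_a\wedge\neg\chi$ for every $v$ extending $\tau_\Pi$. Then $s$ contains an objection to $(C,\tau,\phi)$, which is impossible. This proves (C3). \qed

\section{Proof of Theorem~\ref{th:det}}\label{app:det}

The added scheme is valid in deterministic systems, and all our rules preserve validity in this class. Lemmas~\ref{lm:LU}--\ref{lm:LT} hold with the same proofs after the scheme is added. So every consistent set is satisfied in the canonical transition system. If $\Ag$ is finite, then $\A_\Ag^i\phi\leftrightarrow\E_\Ag^i\phi$ holds at all its states. It remains to make this system deterministic without changing any truth value.

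Let $H$ be an abelian group that includes $S$ as a subset. Define $\Sigma:H^\Ag\to H$ as follows. If $\Ag$ is finite, $\Sigma$ is the sum. Otherwise, $\Sigma$ returns the value taken at all but finitely many coordinates, or $0$ if there is none. For a coalition $C\neq\Ag$, the function $\Sigma$ remains surjective when the coordinates in $C$ are fixed.

Give agent $a$ the actions $\Delta_a^s\times H$, with $D_a^s\times H$ permitted. A new profile is a pair $(\delta,g)$. Its unique outcome is $\Sigma(g)$ if $(\delta,\Sigma(g))\in M_s$, and a fixed old outcome of $\delta$ otherwise. The pairs (pattern, outcome) of the transitions from $s$ are unchanged. For $C\neq\Ag$, each new joint action has the same type and the same outcomes as its old component. Finally, for finite $\Ag$, the modalities $\E_\Ag^i$ and $\A_\Ag^i$ are equivalent in both systems. By induction, all formulae keep their truth values. \qed

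\section{Proof of Lemma~\ref{lm:local}}\label{app:local}

Let $w$ be $k$-satisfiable. For a transition system $N$ and a set $W$ of its states, define a relation $\Vdash_W$ as follows. For $u\in W$, let $u\Vdash_W\phi$ if $w$ makes $\phi$ true. For $u\notin W$, use the usual semantic clauses, with $\Vdash_W$ in place of $\Vdash$. The Boolean clauses then hold at all states. Call $\phi$ {\em robust} if $u\Vdash_W\phi$ for all $N$, $W$ and $u$. Robust formulae are true under $w$. Since every valid formula is derivable, it suffices to show that each rule preserves robustness.

Take a rule with premises $\psi_1,\dots,\psi_m$ and conclusion $\psi_0$, and a substitution $\sigma$ such that $\sigma\psi_1,\dots,\sigma\psi_m$ are robust. For each modal subformula $\nabla\xi$ of the rule, take $\sigma(\nabla\xi)$ or its negation, whichever is true under $w$. Let $\lambda$ be the conjunction of these literals, and let $h$ be its modal depth. There are at most $k$ literals, so $\lambda$ is satisfiable. Choose a variable $z$ that occurs in none of $\sigma\psi_0,\dots,\sigma\psi_m$, and put
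\[
\eta=z\wedge\lambda\wedge\bigwedge_{1\le l\le h}\Box^l\neg z.
\]
Let $c_\phi$ be $\top$ or $\bot$ according to the value of $\phi$ under $w$. Define a translation $\phi\mapsto\phi^\circ$ that commutes with the Boolean connectives and satisfies
\[
p^\circ=(\eta\wedge c_p)\vee(\neg\eta\wedge p),\qquad
(\nabla\phi)^\circ=(\eta\wedge c_{\nabla\phi})\vee(\neg\eta\wedge\nabla(\phi^\circ)).
\]
Induction on $\phi$ shows that, in every transition system,
\begin{equation}\label{eq:translate}
\text{if }W=\{u\mid u\Vdash\eta\},\quad\text{then}\quad u\Vdash\phi^\circ\iff u\Vdash_W\phi.
\end{equation}
In particular, $(\sigma\psi_1)^\circ,\dots,(\sigma\psi_m)^\circ$ are valid. Let $\sigma'$ be the substitution $p\mapsto(\sigma p)^\circ$.

\begin{claim}
For every subformula $\xi$ of the rule, $\sigma'\xi\leftrightarrow(\sigma\xi)^\circ$ is valid.
\end{claim}
\begin{proof-of-claim}
We use induction. Variables and Boolean connectives are immediate. For a subformula $\nabla\xi$, the induction hypothesis makes $\sigma'(\nabla\xi)$ equivalent to $\nabla((\sigma\xi)^\circ)$. Where $\eta$ fails, this is equivalent to $(\sigma(\nabla\xi))^\circ$ by definition.

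Let $u\Vdash\eta$. Then $\eta$ fails at all states reachable from $u$ in $1$ to $h$ steps. The modal depth of $\sigma\xi$ is less than $h$. So $(\sigma\xi)^\circ$ and $\sigma\xi$ agree at the outcomes of all transitions from $u$. Hence $u\Vdash\nabla((\sigma\xi)^\circ)$ if and only if $u\Vdash\sigma(\nabla\xi)$. Since $u\Vdash\lambda$, this holds exactly when $w$ makes $\sigma(\nabla\xi)$ true, that is, when $u\Vdash(\sigma(\nabla\xi))^\circ$.
\end{proof-of-claim}

Thus $\sigma'\psi_1,\dots,\sigma'\psi_m$ are valid, and so derivable. The rule yields $\sigma'\psi_0$, which is therefore valid. By the claim, $(\sigma\psi_0)^\circ$ is valid.

Now take any $N$ and $W$. Choose a disjoint system $N_0$ with a state $u_0\Vdash\lambda$. Form $N'$ from the union of $N$ and $N_0$ by giving each state in $W$ the actions, permissions and transitions of $u_0$, and by making $z$ true exactly on $W$. The formula $\lambda$ is a conjunction of modal literals without $z$, so it holds throughout $W$. All states reachable from $W$ in one or more steps lie in $N_0$ and falsify $z$. Hence $\eta$ holds in $N'$ exactly on $W$. By~\eqref{eq:translate}, $u\Vdash_W\sigma\psi_0$ for all states $u$ of $N'$.

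Apart from the value of $z$, the states of $N$ were altered only inside $W$, where $\Vdash_W$ is given by $w$. So, on the states of $N$ and on formulae without $z$, the relation $\Vdash_W$ is the same in $N$ and $N'$. Therefore $\sigma\psi_0$ is robust. \qed

\end{document}
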